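# LIMITS OF INTEGRALITY FOR TWO COMPATIBLE GREEDY-POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two compatible greedy-polyhedra in $\mathbf R^T$ with even-valued defining functions, Karzanov's method finds an integer common nonnegative vector of maximum sum. We study how far the parity of such a vector can be controlled.

When the functions are given by minimization oracles, even detecting a nonzero even feasible vector takes $\Omega(2^{|T|})$ queries. Deciding whether an even optimum exists remains exponentially hard for pairs built as in the multiflow application, with the cut function replaced by a symmetric submodular function.

For pairs that come from an eulerian multigraph we locate the threshold. It is NP-complete to decide whether some optimum is even outside two given terminals. If evenness is required at all terminals, or at all but one, the problem is solvable in randomized polynomial time (capacities being written as parallel edges). The algorithm rests on a description of the even demand vectors by Pfaffians.

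## 1. Introduction

Fix a finite set $T$, and write $\Pi$ for the collection of pairs $\pi=(A,B)$ of disjoint subsets of $T$. A function $f$ on $\Pi$ is *submodular* (or bisubmodular) when

$$f(A,B)+f(A',B')\ge f(A\cap A',B\cap B')+f\big((A\cup A')-(B\cup B'),\,(B\cup B')-(A\cup A')\big). \tag{1}$$

Its *greedy-polyhedron* $Q_f$ consists of the $r\in\mathbf R^T$ with $r(A)-r(B)\le f(A,B)$ throughout $\Pi$. A pair $(A,B)$ is *$f$-closed* if it lexicographically minimizes $(f(A',B'),|B'|,-|A'|)$ among the pairs with $A'\supseteq A$ and $B'\subseteq B$. By $\pi-\pi'$ we mean $\pi$ with all elements occurring in $\pi'$ removed.

**Definition** [Ka]. Submodular $f,f'$ are *compatible* if

$$f(\pi)+f'(\pi')\ge f(\pi-\pi')+f'(\pi'-\pi) \tag{2}$$

whenever $\pi$ is $f$-closed, $\pi'$ is $f'$-closed, and one of them has an empty second member.

We take $f,f'$ compatible and *even-valued*, and consider the problem

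$$\text{maximize } r(T)\ \text{ subject to }\ r\in Q_f\cap Q_{f'}\cap\mathbf R^T_+ . \tag{3}$$

Karzanov [Ka] proved that the value of (3) equals that of an associated polymatroid intersection problem; in particular, it is even. His algorithm turns an even optimum of the polymatroid problem into an integer optimum of (3). Odd components may be unavoidable, and in the multiflow application they require an additional correction step.

This leaves two natural improvements to ask for. One is to find an even optimum whenever there is one (after halving the data, an integral optimum instead of a half-integral one). The other is to confine the odd components to given places.

We begin with the oracle setting. A *query* names one of the two functions, say $f$, a vector $z$ and a nonempty family $\Pi_0\subseteq\Pi$. The answer is
$$\min\{f(A,B)-z(A)+z(B):(A,B)\in\Pi_0\}.$$
This covers the value oracle and both auxiliary procedures assumed in [Ka]. Algorithms may be randomized, with success probability at least $2/3$.

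**Statement 1.** *Let $n=|T|\ge2$ be even. At least $2^n/12$ queries are needed to distinguish compatible pairs whose only even feasible vector is $0$ from those having an even feasible $r$ with $r(T)\ge n$. This holds even if all feasible vectors lie in $[0,2]^T$.*

So for these pairs no approximation of the best even vector is possible with substantially fewer queries than complete enumeration uses.

The pairs arising from multiflows have more structure. Let $G=(V,E)$ be an *eulerian* multigraph, i.e. one with all degrees even, and let $d(X)$ count the edges leaving $X\subseteq V$. Let $\mathcal A_1,\mathcal A_2$ be partitions of a set $T\subseteq V$ of terminals; their members are called *classes*. A *packing* is a family of edge-disjoint paths, each joining two terminals that share no class. Its *demand vector* $r$ counts the paths ending at each terminal, and satisfies

$$r(X\cap C)-r((X\cap T)-C)\le d(X)\qquad\text{for all } X\subseteq V \text{ and all classes } C. \tag{4}$$

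Put $h(S):=\min\{d(X):X\cap T=S\}$ and

$$f(A,B):=\min\sum\nolimits_i h(A_i\cup B_i). \tag{5}$$

Here all the sets $A_i,B_i$ are pairwise disjoint, each $A_i$ lies in a class of $\mathcal A_1$, $\bigcup A_i\supseteq A$ and $\bigcup B_i\subseteq B$. Define $f'$ from $\mathcal A_2$ in the same way.

By [Ka,FKS], these functions are compatible, the feasible set of (3) is described by (4) and $r\ge0$, and the value of (3) is twice the maximum size of a packing. Moreover, every even feasible vector is the demand vector of a packing. The proofs of (1) and (2) in [Ka] work for every symmetric submodular $h$ with $h(\emptyset)=0$. These properties of $h$ do not suffice to control parity.

**Statement 2.** *Let $|T|=2n$ with $n\ge4$ even. Let $f,f'$ be obtained by (5) from an even-valued symmetric submodular $h$ with $h(\emptyset)=0$. Deciding whether (3) has an even optimal solution needs at least $\binom n{n/2}/(12n)$ queries in the worst case, even if values of $h$ may be queried too.*

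Our main results concern multigraphs themselves.

**Statement 3.** *Given an eulerian multigraph, partitions $\mathcal A_1,\mathcal A_2$ and two terminals $s,t$, it is NP-complete to decide whether (3) has an integer optimal solution that is even on $T-\{s,t\}$. It is also NP-complete to decide whether some maximum packing has such a demand vector. Both hold with $|\mathcal A_1|=3$ and $|\mathcal A_2|=2$.*

Since the optimal value is even, allowing one exceptional terminal is the same as allowing none. The next result therefore shows that "two" cannot be lowered in Statement 3, unless RP = NP.

**Statement 4.** *Given an eulerian multigraph, partitions $\mathcal A_1,\mathcal A_2$ and weights $c:T\to\mathbf Z_+$, an even vector $r\ge0$ maximizing $cr$ subject to (4) can be found by a randomized algorithm in time polynomial in $|V|$, $|E|$ and $\max c$.*

We now compare these statements with earlier work.

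Integer intersection of general greedy-polyhedra contains matroid parity, for which Lovász [Lo] and Jensen and Korte [JK] proved exponential oracle bounds. Section 2 uses their hidden-set argument. What is added is that hardness survives compatibility and the special form (5), and that Statement 1 excludes approximation, whereas matroid parity has an approximation scheme [LSV].

Flows that must be integer, or even, on a subset of arcs are known to be NP-hard to find; see [CDEW] and a result of N. Young recorded in [BBFHN, Theorem A.1]. Section 3 embeds such a problem in the set of optimal demand vectors of an eulerian multigraph. The variable gadgets follow [EIS].

The closest study of the polyhedra (4) is that of Sadli and Sebő [SS], who discuss their integer vertices and the realizability of these by packings. Kobayashi [Ko] treats parity constraints on one jump system of a special kind. Wahlström [Wa] proved that the end sets of path packings for one partition form a linear delta-matroid. To our knowledge, none of these works decides the even case for two partitions. The new ingredient in Section 4 is a linear representation of the *even* demand vectors (Claim 5). After that, the usual method for linear delta-matroids [GIM,KW] applies.

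## 2. Oracle bounds

Both proofs in this section compare a *basic* instance with a family $\mathcal H$ of modified instances.

**Claim 1.** *Suppose that each query has the same answer for the basic instance as for all but at most $q$ members of $\mathcal H$. Then distinguishing the basic instance from the members of $\mathcal H$ takes at least $|\mathcal H|/(3q)$ queries.*

*Proof.* Fix the random bits of an algorithm making at most $k$ queries. Its run on the basic instance is repeated exactly on all but at most $kq$ members of $\mathcal H$. Averaging over the bits and over $\mathcal H$ gives $kq/|\mathcal H|\ge 2/3-1/3$. •

*Proof of Statement 1.* Let $\mathcal F$ be a family of nonempty subsets of $T$ whose sizes have the same parity. Call $(A,B)$ *lowered* if $A\cup B=T$ and $A\in\mathcal F$. Put $f_{\mathcal F}(A,B):=2|A|-2$ for lowered pairs, and $f_{\mathcal F}(A,B):=2|A|$ for the others. (Such parity families are a known source of delta-matroids; see [FMN].)

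To check (1), put $\kappa:=|A\cap B'|+|A'\cap B|$. For the function $2|A|$ the two sides of (1) differ by $2\kappa$. This suffices when neither pair on the left is lowered, and when one is lowered and $\kappa\ge1$. If both are lowered and distinct, then $\kappa=|A\triangle A'|\ge2$, which suffices again. If one is lowered and $\kappa=0$, the same two pairs occur on both sides.

Any two functions $f,f'$ of this kind are compatible. Indeed, by symmetry let $\pi=(A,B)$ and $\pi'=(A',\emptyset)$ in (2).

(i) If $A'=\emptyset$, then (2) is an equality.

(ii) If $B=\emptyset$, then (2) holds because $f(\cdot,\emptyset)$ and $f'(\cdot,\emptyset)$ are monotone.

(iii) Otherwise $\pi$ is lowered, since $f(A,\emptyset)\le2|A|$ and $\pi$ is closed. Hence $\pi'-\pi=(\emptyset,\emptyset)$, and the right side of (2) is at most $2|A|$. The left side is at least $(2|A|-2)+2$.

Nonnegative vectors of $Q_{f_{\mathcal F}}$ lie in $[0,2]^T$. The even ones are exactly the doubled incidence vectors of the sets outside $\mathcal F$.

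In the basic instance, $f$ corresponds to all odd sets and $f'$ to all nonempty even sets. Its only even feasible vector is $0$. A modified instance is obtained by deleting one set $S$ with $|S|\ge n/2$ from the second family. There are at least $2^{n-2}$ choices of $S$, and each gives an even feasible vector of sum at least $n$.

The modification raises the single value $f'(S,T-S)$. For a given query, fix a minimizing pair in the basic instance. The answer can change only if this pair is $(S,T-S)$. Apply Claim 1 with $q=1$. •

*Proof of Statement 2.* For $r\ge0$, feasibility is equivalent to

$$r(S\cap C)-r(S-C)\le h(S)\qquad\text{for all } S\subseteq T \text{ and all classes } C. \tag{6}$$

One direction uses the one-term collection in (5). The other follows by adding (6) over the sets $A_i\cup B_i$.

Let $T:=\{1,\dots,n\}\times\{+,-\}$. The partitions $\mathcal A_1$ and $\mathcal A_2$ are by the first and the second coordinate, respectively. For $Y\subseteq\{1,\dots,n\}$ put $T_Y:=Y\times\{+,-\}$.

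In the basic instance let $g(Y):=\min\{|Y|,\,n-|Y|,\,n/2-1\}$. In a modified instance, raise $g$ to $n/2$ on one set $Y^*$ of size $n/2$ and on its complement. Each such $g$ is submodular. Indeed, it is obtained from $\min\{|Y|,n-|Y|\}$ by lowering some sets of size $n/2$ by one. This can harm the inequality $g(Y+i)+g(Y+j)\ge g(Y)+g(Y+i+j)$ only if $|Y|=n/2-1$, where the original slack is 2.

Define
$$h(S):=2\min_Y\big(g(Y)+|S\triangle T_Y|\big).$$
This function is even-valued and symmetric, and it is submodular as a partial minimum of a submodular function. Also $h(\emptyset)=0$, $h(S)\ge2$ for $S\ne\emptyset,T$, and $h(C)=2$ for $C\in\mathcal A_1$.

It follows that (6) forces $r(C)\le2$ for all $C\in\mathcal A_1$, and that any $r\ge0$ with all these sums equal to 2 satisfies (6) for $\mathcal A_1$. For $C\in\mathcal A_2$, denote the left side of (6) by $b(S)$. For such $r$ we have $b(S)\le b(T_Y)+2|S\triangle T_Y|$. So (6) holds for $C$ if and only if $b(T_Y)\le2g(Y)$ for all $Y$. In particular, $r\equiv1$ is feasible, and the optimal value is $2n$.

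An even optimal $r$ equals 2 on $(i,+)$ for $i$ in some set $Z$, and on $(i,-)$ for $i\notin Z$. Taking $S=T$ gives $|Z|=n/2$, and taking $S=T_Z$ gives $g(Z)\ge n/2$. Thus the basic instance has no even optimum.

In a modified instance take $Z=Y^*$. For the class $+$ we get $b(T_Y)/2=n/2-|Y\triangle Y^*|\le g(Y)$, and the class $-$ is symmetric. Thus an even optimum exists.

Finally, each answer is a minimum of expressions that involve at most $2n$ values of $g$, with positive coefficients. Modifications only raise $g$, so the answer can change only if a fixed minimizing expression involves $Y^*$ or its complement. Apply Claim 1 with $q=2n$ and $|\mathcal H|=\frac12\binom n{n/2}$. •

## 3. Two exceptional terminals

In this section we prove Statement 3. Both problems are in NP, since (4) is checked by minimum cut computations and the optimal value is computable in polynomial time [Ka]. We shall use the following known result.

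**Theorem 5** [Ka,FKS]. *Let $r:T\to\mathbf Z_+$ satisfy (4) in a multigraph in which every nonterminal has even degree and every terminal $u$ has degree congruent to $r(u)$ modulo 2. Then $r$ is the demand vector of a packing.*

A *flow* in $G$ will carry at most one unit on each edge. Clearly (4) holds for $C$ if some flow has each $u\in C$ emit $r(u)$ and each other terminal $u$ absorb between $0$ and $r(u)$. Conversely, if (4) holds for $C$ and $r(C)=r(T-C)$, such a flow exists by the max-flow min-cut theorem, and each $u\notin C$ absorbs exactly $r(u)$.

**The digraph.** Take a 3-SAT formula with variables $1,\dots,n$ and an even number $m$ of clauses, each with three occurrences of literals. We build a digraph $D$.

Start with nodes $z_0,\dots,z_n$. For each of the two literals of variable $i$, form a directed path from $z_{i-1}$ to $z_i$, called its *track*. The track has two consecutive inner nodes $a_o,b_o$ for every occurrence $o$ of the literal. Arcs of tracks are *free*. All further arcs are *rigid*, and they are as follows.

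(i) Add nodes $\sigma,\tau$. For each clause $j$, add nodes $p_j,q_j$ and arcs $\sigma p_j$, $q_j\tau$.

(ii) For each occurrence $o$ in clause $j$, add arcs $p_ja_o$ and $b_oq_j$.

(iii) Balance the in- and out-degree of each node $v\ne\sigma,\tau$ by adding copies of $v\sigma$ or of $\tau v$, whichever is needed. This adds $k:=5m+2$ arcs of each kind.

(iv) Add $k-m$ arcs $\sigma\tau$.

Now in-degree equals out-degree at every node. At $\sigma$ and $\tau$ both are equal to the even number $k$. We consider functions $\varphi$ from the arcs to $[0,1]$ with net outflow

$$\tfrac12 \text{ at } z_0,\quad -\tfrac12 \text{ at } z_n,\quad k \text{ at } \sigma,\quad -k \text{ at } \tau,\quad 0 \text{ at the other nodes of } D. \tag{7}$$

A *route* is a directed path from $z_0$ to $z_n$ made of free arcs.

**Claim 2.** *If some $\varphi$ satisfying (7) is integer on the rigid arcs, then the formula is satisfiable. If the formula is satisfiable, then some $\varphi$ satisfying (7) equals $\frac12$ on a route and is integer elsewhere.*

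*Proof.* Take $\varphi$ as in the first assertion. By (7), arcs entering $\tau$ carry 1 and arcs leaving $\tau$ carry 0. Along a track, $\varphi$ is constant modulo 1. By induction on $i$, the constants on the two tracks of variable $i$ add up to $\frac12$ modulo 1. For each variable choose a track on which $\varphi$ is not integer, and make its literal false.

For a clause $j$ we have $\varphi(q_j\tau)=1$, so $\varphi(b_oq_j)=1$ for some occurrence $o$ in it. The only arcs entering $b_o$ are $a_ob_o$ and $\tau b_o$, whence $\varphi(a_ob_o)=1$. So the literal of $o$ is true.

Conversely, send $\frac12$ along the tracks of the false literals. For each clause $j$, send 1 along $\sigma,p_j,a_o,b_o,q_j,\tau$ for one true occurrence $o$. Send 1 along each arc $\sigma\tau$. •

**The multigraph.** Let $D'$ be obtained from $D$ by replacing each rigid arc $e=uv$ by a directed path $u,x_e,y_e,v$. To get $G$, forget the directions, join a new vertex $w$ to $z_n$ by two edges, and attach terminals according to the table below. Every terminal is a new vertex with one neighbour. Its *type* gives its class in $\mathcal A_1=\{C_1,C_2,C_3\}$ and its class in $\mathcal A_2=\{C_+,C_-\}$.

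| Neighbour | Types of the terminals attached | Edges to each terminal |
|---|---|---|
| each $x_e$ | $(1,+)$, $(1,-)$ | 2 |
| each $y_e$ | $(2,+)$, $(2,-)$ | 2 |
| $\sigma$ | $(1,+)$, $(2,+)$ | $k$ |
| $\tau$ | $(1,-)$, $(2,-)$ | $k$ |
| $w$ | $(2,+)$, $(3,-)$ | 2 |
| $z_0$ | $(1,+)$; this terminal is $s$ | 2 |
| $z_n$ | $(1,-)$; this terminal is $t$ | 2 |

The multigraph $G$ is eulerian. Put $L:=2\rho+2k$, where $\rho$ is the number of rigid arcs. Let $C_2'$ be $C_2$ without the terminal at $w$.

Let $r$ be feasible. By (4), $r$ is bounded by the degree at each terminal. The two terminals at any $x_e$ or $y_e$ have total at most 2, since they share a class. Hence $r(C_2')\le L$. Now apply (4) to $C_1$ and the set of all vertices except $w$ and its terminals. This gives $r(C_1)\le r(C_2')+2$. Therefore

$$r(T)\le (L+2)+L+4=2L+6. \tag{8}$$

Call $r\ge0$ *full* if $r(s)=r(t)=1$, the terminals at each $x_e$ and at each $y_e$ have total 2, and $r$ equals the degree at all remaining terminals. A full vector has $r(T)=2L+6$. For a route $P$, let $G_P$ be $G$ without the edges of $P$ and without one edge at each of $s$ and $t$.

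**Claim 3.** *For every route $P$, every full $r$ satisfies (4) in $G_P$ for $C_1$, $C_2$ and $C_3$.*

*Proof.* Send one unit backwards along each free arc outside $P$. For each rigid $e=uv$, send one unit from $x_e$ to $u$, from $x_e$ to $y_e$, and from $v$ to $y_e$. Since $D$ is balanced, the net outflow is $2$ at each $x_e$, $-2$ at each $y_e$, $1$ at $z_0$, $-1$ at $z_n$, and $0$ elsewhere.

The terminals at $x_e$ and $y_e$ supply and absorb these amounts, and $s$ supplies $z_0$. The unit arriving at $z_n$ and one unit from $t$ go through $w$ to its terminal in $C_2$. At each of $\sigma$ and $\tau$, the terminal in $C_1$ sends $k$ units to the one in $C_2$.

This flow proves (4) for $C_1$, and its reverse proves (4) for $C_2$. For $C_3$, send two units between the terminals at $w$. •

**Claim 4.** *Let $\varphi$ on the arcs of $D'$ equal $\frac12$ on a route $P$, take values $0,1$ elsewhere, and satisfy (7) at the nodes of $D$. Let $\beta(v)\in\{-1,0,1\}$ be its net outflow at a subdividing vertex $v$. Then the full vector giving $1\pm\beta(v)$ to the terminal of sign $\pm$ at each such $v$ satisfies (4) in $G_P$.*

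*Proof.* By Claim 3, only $C_+$ and $C_-$ need checking. Regard $\psi:=2\varphi-1$ as a flow, negative values running against the arcs. It vanishes on $P$. Since $D'$ is balanced, the net outflow of $\psi$ is twice that of $\varphi$.

So at every nonterminal vertex the net outflow of $\psi$ equals the demand of the attached terminals of sign $+$ minus the demand of those of sign $-$. Extending $\psi$ to the edges at the terminals gives the required flow for $C_+$. Its reverse serves for $C_-$. •

Take any route $P$, and let $\varphi$ be $\frac12$ on $P$, $1$ on the arcs of $D'$ leaving $\sigma$ or entering $\tau$, and $0$ elsewhere. Claim 4 and (8) show that the optimal value is $2L+6$, whatever the formula.

Suppose the formula is satisfiable. Take $\varphi$ and its route $P$ from Claim 2. Give the three arcs replacing a rigid arc $e$ the values $\varphi(e)$, $1-\varphi(e)$, $\varphi(e)$. Then every $\beta(v)$ is $\pm1$, so Claim 4 yields an optimal $r$ that is odd only at $s$ and $t$. These two are also the only vertices of odd degree in $G_P$. By Theorem 5, $r$ is the demand vector of a packing, and this packing is maximum.

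Conversely, let $r$ be optimal and even on $T-\{s,t\}$. (This includes the case of a maximum packing with such a demand vector.) Equality in (8) gives $r(C_2')=L$ and $r(C_1)=L+2$, and both terminals at $w$ have value 2. From (4) with $X=V$ we get
$$r(C_+)=r(C_-)=L+3,$$
which is odd. So $r(s)$ and $r(t)$ are odd, and hence equal to 1. The other terminals of $C_1$ then have total $L$, and therefore $r$ is full.

Take a flow in which $C_+$ emits $r$ and $C_-$ absorbs $r$. Its net value from $z_n$ to $w$ is zero. Let $\psi$ give its signed values on the arcs of $D'$. At each $x_e$ and $y_e$ the two demands are $2$ and $0$ in some order, so $\psi$ has net outflow $\pm2$ there. Consequently its values on the three arcs replacing $e$ are $1,-1,1$ or $-1,1,-1$.

Define $\varphi:=(\psi+1)/2$ on $D$, using the common first and last value on each rigid arc. Then $\varphi$ satisfies (7) and is integer on the rigid arcs. By Claim 2 the formula is satisfiable. This proves Statement 3. •

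## 4. Even demands

We now prove Statement 4. Since (4) splits over the components, we assume that $G$ is connected, has no loops, and has at least one edge.

For each terminal $u$, add $d(\{u\})/2$ new vertices, each joined to $u$ by two edges. Call the new vertices *marks* and the old ones *ordinary*. Let $M$ be the set of marks and $G^*$ the resulting multigraph. A mark is regarded as belonging to the classes of its terminal.

For $Y\subseteq M$, let $r_Y(u)$ be twice the number of marks of $u$ in $Y$. Every even feasible vector has the form $r_Y$.

Fix an Euler tour $v_1,\dots,v_N,v_1$ of $G^*$ and orient the edges along it. Let $d^+(X)$ count the arcs leaving $X$. The numbers $1,\dots,N$ are called *positions*. A mark occupies one position, with which we identify it. Let $I_v$ be the set of positions of an ordinary vertex $v$, and let $I$ be the union of these sets.

For the time being, consider only one of the two partitions. Call $Y$ *good* if $r_Y$ satisfies (4) for its classes. This is equivalent to

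$$|Y\cap X\cap C|-|(Y\cap X)-C|\le d^+(X)\qquad\text{for all } X\subseteq V\cup M \text{ and all classes } C. \tag{9}$$

Indeed, separating a mark from its terminal adds 1 to the right side and at most 1 to the left side. When no mark is separated from its terminal, (9) is one half of (4).

We need the directed free multiflow theorem of Lomonosov.

**Theorem 6** (see [Fr]). *Let $Z$ be a set of vertices in a digraph whose in- and out-degrees agree at every vertex. There are arc-disjoint directed paths, each joining distinct vertices of $Z$, such that exactly $\min\{d^+(X):X\cap Z=\{u\}\}$ of them start at each $u\in Z$.*

**The matrix.** Let $W$ be the space of real polynomials in $z$ of degree at most two. Give it the nondegenerate symmetric form
$$\langle \alpha_0+\alpha_1z+\alpha_2z^2,\ \beta_0+\beta_1z+\beta_2z^2\rangle:=\alpha_2\beta_0-\tfrac12\alpha_1\beta_1+\alpha_0\beta_2 .$$
Then $\langle (z-a)^2,\xi\rangle=\xi(a)$ for all $\xi\in W$.

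Number the classes by distinct integers, and let $a_p$ be the number of the class of a mark $p$. Put $J:=I\times\{0,1,2\}$. An index $(i,l)\in J$ has position $i$ and vector $z^l$. A mark $p$ has its own position and vector $(z-a_p)^2$.

Let $R$ be a skew-symmetric $N\times N$ matrix. For $i<j$, its entry $R_{ij}$ is a separate indeterminate if $i,j$ lie in the same $I_v$, and is zero otherwise. For $\alpha,\beta\in J\cup M$ with positions $i,j$ and vectors $\theta_\alpha,\theta_\beta$, put

$$K_{\alpha\beta}:=\big(\operatorname{sgn}(i-j)-R_{ij}\big)\,\langle\theta_\alpha,\theta_\beta\rangle . \tag{10}$$

The matrix $K$ is skew-symmetric. (Coding the classes by points of a line is familiar from the matroid parity treatment of Mader's paths [Sch, Chapter 73]. The shape of (10) is suggested by Wick's formula for the trace of a product in a Clifford algebra. Neither is needed in the proof.)

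**Claim 5.** *Let $|Y|\equiv|I|\pmod 2$. The principal minor $\det K[J\cup Y]$ is a nonzero polynomial if and only if $Y$ is good.*

*Proof.* I. We first rewrite the kernel of $K[J\cup Y]$ for real values of $R$.

A vector on $J\cup Y$ amounts to polynomials $\eta_1,\dots,\eta_N\in W$, where $\eta_p$ is a multiple of $(z-a_p)^2$ for $p\in Y$, and $\eta_p=0$ for $p\in M-Y$. Put $\mu_i:=\sum_j\operatorname{sgn}(i-j)\eta_j$. The vector is in the kernel exactly when
$$\mu_i=\sum\nolimits_jR_{ij}\eta_j\ \ (i\in I),\qquad \mu_p(a_p)=0\ \ (p\in Y).$$

Put $\xi_i^\pm:=\mu_i\pm\eta_i$. We view $\xi_i^-$ and $\xi_i^+$ as the polynomials arriving at and leaving position $i$. They satisfy

$$\xi_{i+1}^-=\xi_i^+\quad(i<N),\qquad \xi_1^-=-\xi_N^+ . \tag{11}$$

The map $\eta\mapsto\xi$ on $W^N$ is injective, so by counting dimensions it is a bijection onto the solutions of (11).

Let $R_v$ be the block of $R$ on $I_v$, and put $U_v:=(R_v+1)(R_v-1)^{-1}$. On $I_v$, the equation $\mu=R_v\eta$ is equivalent to $\xi^+=U_v\xi^-$. Thus the kernel is isomorphic to the solution space of (11) together with

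(12)(i) $\xi^+=U_v\xi^-$ on $I_v$, for each ordinary $v$;

(ii) $\xi_p^+=\xi_p^-$, for each $p\in M-Y$;

(iii) $\xi_p^+$ and $\xi_p^-$ vanish at $a_p$ and have equal derivatives there, for each $p\in Y$.

II. Suppose that $X$ and $C$ violate (9), and let $a$ be the number of $C$. We look for a solution in which $\xi_i^+$ is a multiple of $(z-a)^2$ when the arc leaving position $i$ has both ends in $X$, and is zero otherwise. The $\xi_i^-$ are then determined by (11).

Let $\nu$ be the number of positions occupied by vertices of $X$. There are $\nu-d^+(X)$ scalar unknowns. Conditions (12) hold automatically outside $X$. Inside $X$, a mark of $Y\cap C$ imposes no equation, a mark of $Y-C$ imposes two, and every other position imposes one. So there are
$$\nu-|Y\cap X\cap C|+|(Y\cap X)-C|<\nu-d^+(X)$$
homogeneous equations. A nonzero solution exists for every $R$, and the minor vanishes identically.

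III. Suppose that $Y$ is good. By the Cayley transform, $U_v$ ranges over all orthogonal matrices without eigenvalue 1. These are dense among the orthogonal matrices with

$$\det U_v=(-1)^{|I_v|}. \tag{13}$$

Having only the zero solution is an open condition on the coefficients of a linear system. It is therefore enough to find orthogonal matrices $U_v$ satisfying (13) for which (11)–(12) has only the zero solution.

For each class $C$ meeting $Y$, identify the marks of $Y\cap C$ into one vertex, and apply Theorem 6 to these vertices. By (9), the minimum for $C$ equals its out-degree $|Y\cap C|$. So every arc leaving a mark of $Y$ begins a path. By counting, every arc entering a mark of $Y$ ends a path.

Join these paths at the marks, and split the remaining arcs into closed trails. We obtain a partition $\mathcal T$ of the arcs of $G^*$ into closed directed trails. On each trail, cyclically consecutive marks of $Y$ lie in different classes. Let $k(\Gamma)$ be the number of marks of $Y$ on $\Gamma\in\mathcal T$.

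Say that the trail arriving at position $i$ leaves from position $\omega(i)$. The permutation $\omega$ preserves each $I_v$ and fixes the marks. The trails correspond to the cycles of $i\mapsto\omega(i)+1 \pmod N$, so $\operatorname{sgn}\omega=(-1)^{|\mathcal T|-1}$.

We take each $U_v$ to be a signed permutation matrix, so that (12)(i) reads $\xi^+_{\omega(i)}=\varepsilon_i\xi_i^-$ with $\varepsilon_i=\pm1$. Let $\varepsilon(\Gamma)$ be the product of the signs met by $\Gamma$. This includes the sign $-1$ from (11) if $\Gamma$ uses the last arc of the tour. We require

$$\prod_{i\in I_v}\varepsilon_i=(-1)^{|I_v|}\operatorname{sgn}(\omega|_{I_v})\ \text{ for all } v,\qquad \varepsilon(\Gamma)=(-1)^{k(\Gamma)+1}\ \text{ for all }\Gamma. \tag{14}$$

The first requirement is just (13).

To see that (14) can be met, form a bipartite multigraph on the ordinary vertices and the trails. Each $i\in I$ gives an edge joining $v_i$ to the trail arriving at $i$. This multigraph is connected, since $G^*$ is connected and trails can meet only at ordinary vertices. Conditions (14) prescribe the product of the signs at each of its nodes. Assigning signs along a spanning tree, we see that they are solvable provided the products prescribed on the two sides agree. These products are
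$$(-1)^{|I|+|\mathcal T|-1}\quad\text{and}\quad(-1)^{|Y|+|\mathcal T|+1},$$
and they agree because $|Y|\equiv|I|\pmod2$.

Now follow a solution of (11)–(12) around a trail $\Gamma$. Except at marks of $Y$, the polynomial changes only by the prescribed signs. If $k(\Gamma)=0$, it returns multiplied by $\varepsilon(\Gamma)=-1$, so it is zero.

Otherwise, consider consecutive marks $p,q$ of $Y$ on $\Gamma$. The polynomial between them vanishes at the distinct points $a_p$ and $a_q$. Its degree is at most two, so its derivatives at these points are opposite. By (12)(iii), the derivative at $a_q$ is preserved in passing through $q$.

After a full turn, the derivative of $\xi_p^+$ at $a_p$ has thus been multiplied by $(-1)^{k(\Gamma)}\varepsilon(\Gamma)=-1$. So it is zero. Then $\xi_p^+$ has a double root at $a_p$ and a further root at $a_q$, whence $\xi_p^+=0$. This holds for every mark $p$ of $Y$ on $\Gamma$, so the solution vanishes on $\Gamma$. •

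*Proof of Statement 4.* Form the matrices $K_1,K_2$ of (10) for the two partitions, on disjoint copies of $J\cup M$. Let $c_p$ be the weight of the terminal of a mark $p$. Obtain a skew-symmetric matrix $\widehat K$ from $K_1\oplus K_2$ by inserting the entries $\pm y_p\lambda^{c_p}$ between the two copies of each mark $p$. Here the $y_p$ and $\lambda$ are new indeterminates. Expanding the Pfaffian according to the inserted entries gives

$$\operatorname{Pf}\widehat K=\sum_{Y\subseteq M}\pm\operatorname{Pf}K_1[J\cup Y]\ \operatorname{Pf}K_2[J\cup Y]\prod_{p\in M-Y}y_p\lambda^{c_p}, \tag{15}$$

where Pfaffians of odd order are zero.

Different terms have different monomials in the $y_p$, so they do not cancel. By Claim 5, the nonzero terms correspond exactly to the sets $Y$ with $|Y|\equiv|I|\pmod2$ for which $r_Y$ is feasible. The lowest power of $\lambda$ therefore determines the maximum of $cr_Y$ over these sets, and (15) vanishes if there are none.

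To find this power, substitute random integers for the entries of $R$ and for the $y_p$. Then compute $\det\widehat K=(\operatorname{Pf}\widehat K)^2$ as a polynomial in $\lambda$ by interpolation. Each coefficient in (15) has degree at most the order of $\widehat K$. By the Schwartz–Zippel lemma, a range of polynomial size makes the error probability less than $1/(6|M|+6)$.

To find an optimal $Y$, go through the marks. Set $y_p:=0$ permanently whenever a fresh test shows that this preserves the lowest power. At the end, each remaining $y_p$ occurs in every surviving optimal term. So the marks with $y_p=0$ form an optimal $Y$.

Finally, subdivide one edge of $G$ by a nonterminal vertex. This leaves the feasible vectors unchanged and changes the parity of $|I|$. Repeat the computation, and return the better of the solutions found. There are at most $2|M|+2$ tests in all, so the result is correct with probability at least $2/3$. •

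We do not know whether randomization can be avoided in Statement 4, or whether the statement extends to capacities written in binary.
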